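\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\QED}{\par\noindent{\bf Q.E.D.}\par\medskip}

\title{An open-loop criterion for global stabilization\\ by static time-dependent feedback in dimension at least five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize global stabilizability by a smooth static feedback $u(t,x)$ in terms of open-loop controls alone. The result holds for complete analytic control-affine systems on $\R^n$, $n\ge5$, with drift, bounded controls and controllable linearization at the origin. Convergence is not required to be uniform in the initial time. There are two conditions: states can be steered to the origin, and nonzero states can be reached from far away, by controls that depend continuously on the state. The second condition does not follow from the first, but one added integrator makes it redundant. For dissipative systems the criterion is pointwise and the feedback is periodic.
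\end{abstract}

\section{INTRODUCTION}

Asymptotic controllability is equivalent to stabilizability by a discontinuous feedback with sampled or Carath\'eodory solutions \cite{CLSS}, \cite{AB}. For smooth feedbacks, and for discontinuous ones with Filippov solutions, the known general criteria ask instead for a smooth control Lyapunov function \cite{Artstein}, \cite{CLS}, \cite{CR}, \cite{KT}. Coron obtained time-dependent stabilizers from open-loop hypotheses in two settings: globally for systems without drift \cite{Coron92}, and locally for systems that can be steered continuously in small time \cite{Coron95}. Nikitin \cite{Nikitin} sought necessary and sufficient conditions for stabilization over a compact set, common to continuous, discontinuous and time-dependent feedbacks. He showed that the Pontryagin extremals issued from a small sphere must illuminate the set. His sufficient condition requires in addition that the extremal control be a function of the state.

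\vspace{0.1cm}

This paper gives conditions that are both necessary and sufficient. We treat complete analytic affine systems on $\R^n$ with bounded controls and controllable linearization at the origin.
\begin{itemize}
\item[i.] For $n\ge5$, a smooth global stabilizer $u(t,x)$ exists if and only if the open-loop conditions (C1) and (C2) below hold. They also characterize stabilization over every compact set in Filippov's sense (Theorem \ref{main}). Uniformity in the initial time is not asserted here.
\item[ii.] For dissipative systems with $n\ge5$, a smooth \emph{periodic} global stabilizer exists if and only if the controls leading from any given state to the origin form a weakly contractible space, and those leading from infinity to any given nonzero state, avoiding the origin, form a simply connected space (Theorem \ref{pointwise}).
\item[iii.] For every $n\ge5$, condition (C1) alone is insufficient (Theorem \ref{example}).
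\item[iv.] For $n\ge4$, (C1) is equivalent to global stabilizability by a time-dependent dynamic feedback, and one controller state always suffices (Theorem \ref{integrator}).
\end{itemize}
We know of no earlier open-loop characterization of the static problem in this generality. We do not decide whether (C1) and (C2) suffice for $n\le4$.

\vspace{0.1cm}

The difficulty is that open-loop trajectories may cross, whereas those of a smooth feedback may not. Coron \cite{Coron95} removes crossings by general position for curves, and here they must be removed on a set of full dimension. We follow the plan of Stallings' engulfing proof \cite{Stallings} that a contractible open manifold of dimension $n\ge 5$, simply connected at infinity, is $\R^n$. His isotopies may move points in any direction or hold them still. A system with drift allows neither, so each step needs a replacement. We build two of them from Lagrangian manifolds of extremals without caustics, the device proposed in \cite{Nikitin}. Non-crossing of minimum energy trajectories is also familiar from optimal transport over linear systems \cite{CGP}.

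\section{PRELIMINARIES}

We study the system
\begin{equation}\label{sys}
\dot x=f(x)+b(x)u,\qquad x\in\R^n,\quad u\in\Omega\subset\R^m,
\end{equation}
under the following \emph{standing assumptions}. The maps $f$ and $b$ are real analytic and $f(0)=0$. The set $\Omega$ is compact and convex, with $0$ in its interior. For every measurable control all solutions exist for all $t\in\R$. The pair $(Df(0),b(0))$ is controllable.

The states reachable from a compact set within a bounded time, forward or backward, then form a compact set. The \emph{reversed system} is $\dot x=-f(x)-b(x)u$. Let $\U_T$ be the set of measurable controls $[0,T]\to\Omega$ with the $L^1$ metric. We write $X(t;x,u)$ for the solution starting at $x$, $u*v$ for $u$ followed by $v$, and $e^{tf}$ for the flow of $f$. By the implicit function theorem there is a continuous family $\ell_x\in\U_1$, defined for small $x$, with
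\begin{equation}\label{local}
\ell_0=0,\qquad X(1;x,\ell_x)=0 .
\end{equation}

\begin{definition}\label{def}
A Borel feedback $u:\R\times\R^n\to\Omega$ stabilizes (\ref{sys}) over a compact set $K$ if, for every initial time $t_0$, the origin is a stable equilibrium of the closed loop, and the Filippov solutions with $x(t_0)\in K$ tend to $0$ uniformly as $t\to\infty$. It stabilizes globally if it does so over every compact set.
\end{definition}

This is the definition of \cite{Nikitin} with uniformity over $K$ added. That uniformity is automatic for stationary and periodic feedbacks. Our conditions are as follows.

\begin{itemize}
\item[(C1)] For every compact $K\ni0$ there are $T$ and a continuous family $u_x\in\U_T$, $x\in K$, with $u_0=0$ and $X(T;x,u_x)=0$.
\item[(C2)] For every compact $K$ there is $T$ with the following property. For every compact $Y\subset\R^n\setminus\{0\}$ there is a continuous family $v_y\in\U_T$, $y\in Y$, such that the solution with control $v_y$ and $x(T)=y$ has $x(0)\notin K$.
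\end{itemize}
Let (C2$'$) denote (C2) restricted to subanalytic $Y$ with $\dim Y\le2$.

Here ``subanalytic'' means globally subanalytic. We use the standard properties of this o-minimal structure \cite{DM}. It contains the semialgebraic sets and the graphs of analytic maps restricted to compact subanalytic sets, and it is closed under Boolean operations and projections. Closures and subanalytic images do not raise dimension, and $\dim(\bar S\setminus S)<\dim S$ for $S\neq\emptyset$. The fiber dimension formula holds, and compact sets can be triangulated. A set of negative dimension is empty.

A feedback $k:[0,T]\times\R^n\to\Omega$ is \emph{regular} if it is measurable in $t$ and locally Lipschitz in $x$, uniformly in $t$. It is \emph{pointed} if $k(t,0)=0$. Its flow $\phi_{s,t}$ consists of homeomorphisms, and it \emph{steers $A$ into $U$} if $\phi_{0,T}(A)\subset U$. We use two elementary facts.

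(R1) Steering a compact set into an open set survives changes of $k$ that are small in the norm $\int_0^T\max_{x\in D}|k|\,dt$, where $D$ is a large ball. Hence $k$ may be taken polynomial on $[0,T]\times D$. Alternatively it may be taken $C^\infty$, zero for $t$ near $0$ and $T$, and pointed if it was pointed.

(R2) Let $u_x(t)\in\Omega$, for $x$ in a compact set, be Lipschitz in $(t,x)$ on each interval of a finite partition of $[0,T]$. Suppose that
\begin{equation}\label{nocross}
|X(t;x,u_x)-X(t;y,u_y)|\ge c|x-y|,\qquad c>0 .
\end{equation}
Then these trajectories are generated by a regular feedback. Indeed, on each interval $u_x(t)$ is a Lipschitz function of $(t,X(t;x,u_x))$. Extend it to a Lipschitz function and project onto $\Omega$.

A control is \emph{nonsingular at $x$} if the linearization along its trajectory from $x$ has positive definite controllability Gramian. This property is open in $\R^n\times\U_T$ and survives prolongation of the trajectory. For a compact family of nonsingular pairs $(x,u)$, with control values in a compact subset of ${\rm int}\,\Omega$, there are step functions $e_1,\dots,e_l$ such that all the maps
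\begin{equation}\label{subm}
a\mapsto X\Big(T;x,u+\sum a_je_j\Big)
\end{equation}
are submersions for small $a\in\R^l$. The next lemma is a variant of Sontag's theorem on universal nonsingular controls \cite{Sontag}.

\begin{lemma}\label{nonsing}
Suppose that every state can be steered to the origin. For every compact $D$ and all $\varepsilon,r>0$ there is a piecewise constant $u^*\in\U_\varepsilon$ with $|u^*|<r$ that is nonsingular at all points of $D$. The same conclusion holds for the reversed system.
\end{lemma}

\pf Fix $x$. A control that steers $x$ to $0$ and then vanishes for a unit of time is nonsingular. So is a nearby piecewise constant control with interior values. After refining its partition, the end point has rank $n$ with respect to the control values. This rank condition is the nonvanishing of an analytic function of the durations and values, on the connected set $(0,\infty)^k\times({\rm int}\,\Omega)^k$. It therefore holds for some arbitrarily small durations and values.

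We may assume that $D$ is a ball. The states at which a given piecewise constant control is singular form the zero set of an analytic function. If this set contains a point of $D$, remove the point by appending a small control, of duration less than $2^{-j}\varepsilon$ at step $j$. The process stops, because the ring of germs of analytic functions along $D$ is Noetherian \cite{Frisch}. Extend the result by zero. For the reversed system, apply this to the states from which $D$ is reachable in time $\varepsilon$, and reverse the control.
\QED

\begin{lemma}\label{tether}
Let $\phi$ be the flow of a regular feedback $k$ on $[0,T]$, and let $N$ be a neighborhood of the curve $\gamma=\{\phi_{s,T}(0):0\le s\le T\}$. Then some pointed regular feedback on $[0,T]$ steers every set $A$ into $\phi_{0,T}(A)\cup N$.
\end{lemma}

\pf Multiply $k$ by a cutoff that vanishes at $0$ and equals $1$ outside a small closed ball $D$ about $0$. A trajectory that misses $D$ is unchanged. A trajectory that is in $D$ for the last time at $s$ ends in $\phi_{s,T}(D)$, which lies in $N$ if $D$ is small.
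\QED

\section{NECESSARY AND SUFFICIENT CONDITIONS}

We first construct feedbacks from extremals. Let $u^*$ be piecewise constant with values in ${\rm int}\,\Omega$, and let $\Theta_t$ be its flow from some fixed time. The substitution $x=\Theta_t(z)$, $u=u^*+v$ gives
\begin{equation}\label{frame}
\dot z=G(t,z)v,\qquad G=(D\Theta_t)^{-1}\,b\circ\Theta_t ,
\end{equation}
and all small $v$ are admissible. Consider (\ref{frame}), or its time reversal, on an interval of length one, which we write as $[0,1]$. Put $W(z)=\int_0^1GG^T\,dt$. This matrix is positive definite exactly when $u^*$ is nonsingular along the corresponding trajectory. Pontryagin's principle for the energy $\frac12\int|v|^2dt$ gives $v=G^T\nu$ and
\begin{equation}\label{ham}
\dot z=H_\nu,\qquad \dot\nu=-H_z,\qquad H=\tfrac12|G^T\nu|^2 .
\end{equation}
Solutions with $\nu=0$ are constant. Hence, for $z$ in a compact set and small $\nu$, the position $\pi(z,\nu)$ at time $1$ is analytic, and
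\begin{equation}\label{pi}
\pi(z,\nu)=z+W(z)\nu+O(|\nu|^2).
\end{equation}

\begin{lemma}\label{field}
Let $W>0$ on a closed ball $D$, and let $0<\lambda<1$. There is $\delta>0$ with the following property. If $\varphi\in C^2(\R^n)$ is supported in $D$ and satisfies
$$|\nabla\varphi|\le\delta,\qquad \nabla^2\varphi\ge-\lambda W^{-1}\quad\mbox{on }D,$$
then the extremals issued from the Lagrangian manifold $\nu=\nabla\varphi(z)$ are the trajectories of a regular feedback. Its time-one map is $F_\varphi(z)=\pi(z,\nabla\varphi(z))$.
\end{lemma}

\pf For small $\delta$ the controls are admissible. The variational equations of (\ref{ham}) along an extremal starting in $D$ are
$$\dot\xi=A\xi+GG^T\eta,\qquad \dot\eta=-Q\xi-A^T\eta,\qquad \eta(0)=\nabla^2\varphi\,\xi(0),$$
with $A,Q=O(\delta)$. Suppose that $\xi(t_1)=0$. Put $\omega=G^T\eta$ and $E=\int_0^{t_1}|\omega|^2dt$. Gronwall's inequality gives $|\xi|^2\le CE$ on $[0,t_1]$, so
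$$\xi(0)=-\int_0^{t_1}G(t,z(0))\,\omega\,dt+O(\delta\sqrt E).$$
The minimum energy inequality for linear systems yields $\langle W^{-1}\xi(0),\xi(0)\rangle\le(1+C\delta)E$. Integrating $\frac d{dt}\langle\xi,\eta\rangle=|\omega|^2-\langle Q\xi,\xi\rangle$, we obtain
$$0=\langle\nabla^2\varphi\,\xi(0),\xi(0)\rangle+E-\int_0^{t_1}\langle Q\xi,\xi\rangle\,dt\ \ge\ (1-\lambda-C'\delta)E .$$
The constants do not depend on $\varphi$. For small $\delta$ we get $E=0$ and $\xi(0)=0$.

Thus $z(0)\mapsto z(t)$ is a local $C^1$ diffeomorphism. It is the identity outside $D$, so it is a diffeomorphism of $\R^n$. Hence $v=G^T\nu$ is a function of $(t,z(t))$, with bounded derivative in the second argument.
\QED

No upper bound on $\nabla^2\varphi$ is required. This is what allows bounded controls to compress sets by an arbitrarily large factor in a fixed time.

\begin{lemma}\label{collapse}
There are an open ball $B$ centered at $0$, a constant $C$, and pointed regular feedbacks on $[0,1]$ indexed by $\eta\in(0,1]$, with the following properties. Their time-one maps satisfy $|\kappa_\eta|\le C\eta$ on $\bar B$. Their trajectories from $\bar B$ satisfy $|x(t)|\le C|x(0)|$. The map $(\eta,x)\mapsto\kappa_\eta(x)$ is subanalytic when $x$ is restricted to any ball.
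\end{lemma}

\pf Take $u^*=0$, $\Theta_t=e^{tf}$, and a small ball $D$ about $0$ on which $W>0$. Let $\chi$ be a semialgebraic $C^2$ cutoff supported in $D$ and equal to $1$ for $|z|\le\rho$. Put
$$\varphi_\eta=\delta\chi(z)\sqrt{\eta^2+|z|^2}.$$
This function is convex for $|z|\le\rho$ and is $O(\delta)$ in $C^2$ elsewhere. Its gradient is $O(\delta)$ everywhere, and both bounds are uniform in $\eta$. For a small fixed $\delta$, Lemma \ref{field} applies to the time reversal of (\ref{frame}) and gives maps $F_\eta$. Then $\kappa_\eta=e^f\circ F_\eta^{-1}$ is the time-one map of a pointed feedback for (\ref{sys}), and it is subanalytic as stated.

For $0<|z|\le\rho$ the vector $\nu=\nabla\varphi_\eta(z)=\delta z/\sqrt{\eta^2+|z|^2}$ is a positive multiple of $z$. Taking the scalar product of (\ref{pi}) with $z/|z|$ gives
$$|F_\eta(z)|\ge|z|+c|\nu|,$$
with $c>0$ independent of $\eta$ and of small $\delta$. Let $B$ have radius $c\delta/2$. If $F_\eta(z)\in\bar B$, then $|z|=O(\delta)$, so $|z|\le\rho$. Therefore $|\nu|\le\delta/2$, which gives $|z|\le\eta$. Along the extremal, $|z(t)|\le|z|+O(|\nu|)=O(|F_\eta(z)|)$.
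\QED

The ball $B$ is fixed from now on. The necessary conditions hold in every dimension.

\begin{theorem}\label{necessary}
If (\ref{sys}) is stabilizable over a compact set $K$, then there is $T$ such that $K$ can be steered into any neighborhood of $0$ by a pointed regular feedback on $[0,T]$. Stabilizability over every compact set implies (C1) and (C2).
\end{theorem}

\pf Choose $T'$ such that all Filippov solutions with $x(0)\in K$ have $x(T')\in B$. Mollify the feedback in $x$ at scale $\varepsilon$, which makes it regular. As $\varepsilon\to0$, solutions with convergent initial times and states subconverge uniformly to Filippov solutions \cite{Filippov}. By stability, the only Filippov solution starting at the origin is zero. So for small $\varepsilon$ both $\phi_{0,T'}(K)$ and the curve $\gamma$ of Lemma \ref{tether} lie in $B$. Lemmas \ref{tether} and \ref{collapse} give the first assertion with $T=T'+1$.

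For (C1), take $u_x(t)=k(t,\phi_{0,t}(x))$ and finish with (\ref{local}). For (C2), steer $K$ into a neighborhood of $0$ that misses $Y$, and take $v_y(t)=k(t,\phi_{T,t}(y))$.
\QED

We turn to sufficiency. On a set of codimension at least three, an open-loop family can be replaced by a feedback at the price of a remainder of smaller dimension. The idea is to switch off the control for states whose trajectories would collide, and to let them drift.

\begin{lemma}\label{drop}
Suppose that every state can be steered to the origin. Let $P$ be compact and subanalytic, with $\dim P\le p$ and $0\le p\le n-3$. Let $U$ be open, and let $u_x\in\U_T$, $x\in P$, be a continuous family with $X(T;x,u_x)\in U$. If $0\in P$, assume $u_0=0$.

Then there is a compact subanalytic $Z$ with $\dim(Z\setminus\{0\})<p$ such that, for every open $N\supset Z$, some regular feedback on $[0,T]$ steers $P$ into $U\cup N$. If $0\in P$, the feedback is pointed. If $0\notin P$, then $0\notin Z$. The same holds for families of controls of the reversed system.
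\end{lemma}

\pf \emph{Step 1: perturbation.} By approximation we may assume that $u_x(t)$ is polynomial in $(x,t)$, with values in ${\rm int}\,\Omega$ on $P\times[0,T]$, and still $u_0=0$ if $0\in P$. Fix $\varepsilon>0$ so small that the end points stay in $U$ under any change of the controls on $[0,\varepsilon]$.

The zero control on $[0,\varepsilon]$ is nonsingular on some ball $|x|\le r$. Let $\sigma$ be a semialgebraic $C^2$ function with $\sigma(0)=0$ and $\sigma=1$ for $|x|\ge r$. If $u^*$ from Lemma \ref{nonsing} is small enough, then $\sigma(x)u^*$ is nonsingular at $x$ for all $x\in P$. Choose $e_j$ as in (\ref{subm}), and on $[0,\varepsilon]$ use the control
$$\sigma(x)u^*+\sum q_j(x)e_j .$$
Here $q$ ranges over a small ball $\mathcal Q$ in the space of polynomial maps $\R^n\to\R^l$ of degree at most $n$ with $q(0)=0$. For small $u^*$ and $\mathcal Q$, the maps $x\mapsto x(t)$, $t\le\varepsilon$, are $C^1$-close to $e^{tf}$ on a ball containing $P$. They therefore satisfy (\ref{nocross}).

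For $s\in I=[\varepsilon,T]$, let $\Phi(x,s)$ be the state at time $T$ when this first stage is followed by $u_x$ on $[\varepsilon,s]$ and by zero on $[s,T]$. Call $\Phi(x,I)$ the \emph{track} of $x$. The map $\Phi(\cdot,\varepsilon)$ is bi-Lipschitz on $P$, and $\Phi(P,T)\subset U$. If $0\in P$, its track is $\{0\}$.

\emph{Step 2: general position.} The point $\Phi(x,s)$ depends submersively on $q(x)$. With $q(x)$ fixed and $w\ne0$, the vector $\Phi_x(x,s)w$ depends submersively on $Dq(x)w$. The values of $q$ at $n-1$ distinct nonzero points can be varied independently, and so can the value and the derivative at one nonzero point.

Suppose that a subanalytic system of $k$ equations depends on a parameter in a set of dimension $d$, and is submersive in $q$. By the fiber dimension formula, for generic $q$ the parameters solving it form a set of dimension at most $d-k$. We can thus fix $q$ with the following five properties.
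\begin{itemize}
\item[(a)] No track of a nonzero point contains $0$, since $p+1-n<0$.
\item[(b)] The set $R$ of pairs $x\ne y$ in $P$ whose tracks meet has dimension at most $2p+2-n\le p-1$.
\item[(c)] The pairs $x\ne y$ with $\Phi(x,s)=\Phi(y,s)$ for some $s$ form a set of dimension at most $2p+1-n\le p-2$.
\item[(d)] The graph on $P$ with edge set $R$ contains no tree with $p+2$ vertices. Indeed, after a root is chosen, the equation of each edge is submersive in the value of $q$ at the vertex farther from the root. The resulting dimension is at most $(p+2)p+(p+1)(2-n)\le-1$.
\item[(e)] Let $\mathcal T$ be the set of limits of $(x,(y-x)/|y-x|)$, where $x\neq y$ lie in $P$ and $|x-y|\to0$. The points $x\ne0$ for which
\begin{equation}\label{degenerate}
\Phi_x(x,s)w+\lambda\Phi_s(x,s)=0
\end{equation}
for some $(x,w)\in\mathcal T$, $s\in I$, $\lambda\in\R$ form a set of dimension at most $2p+1-n\le p-2$. Here $\dim\mathcal T\le2p-1$, because $\mathcal T\times\{0\}\subset\bar S\setminus S$ for the set $S$ of triples $(x,(y-x)/|y-x|,|y-x|)$.
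\end{itemize}

Let $\Sigma_0$ be the closure of the set consisting of the points occurring in (c) and (e), the points with $(x,x)\in\bar R$, and the origin if it belongs to $P$. Since $(x,x)\notin R$, (b) shows that $\dim(\Sigma_0\setminus\{0\})\le p-2$.

The union of $R$ and the diagonal is compact. By (d), the equivalence relation $\sim$ that it generates has classes of at most $p+1$ points. Hence $\sim$ is compact and subanalytic. Let $\Sigma$ be the union of the classes that meet $\Sigma_0$. It is compact, and $\dim(\Sigma\setminus\{0\})\le p-2$, since the classes are finite and by (a) no other point is equivalent to $0$. The set $Z=\Phi(\Sigma\times I)$ has the required dimension, and by (a) it contains $0$ only if $P$ does.

\emph{Step 3: stopping times.} Let $N\supset Z$ be open. The points whose tracks are not contained in $N$ form a compact set that misses $\Sigma$. The quotient $P/\!\sim$ is compact Hausdorff. So there is a continuous $\tau:P\to I$, constant on classes, equal to $T$ on that set and to $\varepsilon$ near $\Sigma$. Then
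\begin{equation}\label{end}
\Phi(x,\tau(x))\in U\cup N\qquad\mbox{for all }x\in P .
\end{equation}
Moreover, for each $t\in I$ the map
\begin{equation}\label{stopped}
x\mapsto\Phi(x,\min(t,\tau(x)))
\end{equation}
is injective on $P$. Indeed, if $x\ne y$ have the same image, then $x\sim y$ and $\tau(x)=\tau(y)$. So the pair occurs in (c), and $\tau(x)=\tau(y)=\varepsilon$. This contradicts the injectivity of $\Phi(\cdot,\varepsilon)$.

Approximate $\tau$ uniformly on $P$ by smooth functions $\R^n\to I$ equal to $\varepsilon$ on a fixed neighborhood $O$ of $\Sigma$. Good approximations preserve (\ref{end}). They also preserve injectivity. Otherwise a subsequence of colliding pairs $(x_k,y_k)\in R$ would converge to a diagonal point $(x,x)$. Then $x\in\Sigma_0$ and eventually $x_k,y_k\in O$, which is impossible. We may therefore assume that $\tau$ is smooth.

\emph{Step 4: the feedback.} Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On $I$ use the control $\chi((\tau(x)-t)/\delta)\,u_x(t)$. Let $\Psi_\delta(x,t)$ be its trajectory in the coordinate $z=e^{(T-t)f}x$, in which the system has the form (\ref{frame}). Put $s=\min(t,\tau(x))$. Uniformly for $x$ near $P$, $t\in I$ and $|w|=1$,
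\begin{align}
\Psi_\delta(x,t)&=\Phi(x,s)+O(\delta),\nonumber\\
\partial_x\Psi_\delta(x,t)w&=\Phi_x(x,s)w+\theta\,\langle\nabla\tau(x),w\rangle\,\Phi_s(x,s)+O(\delta),\label{der}
\end{align}
with $\theta=\theta(x,t,\delta)\in[0,1]$. To see this, note that $\Psi_\delta=\Phi$ for $t\le\tau-\delta$ and that $\Psi_\delta$ is constant in $t$ for $t\ge\tau$. In between, the only term of the variational equation that is unbounded as $\delta\to0$ is $\delta^{-1}\chi'\,\langle\nabla\tau,w\rangle\,Gu_x$, and $Gu_x=\Phi_s+O(\delta)$ there.

We claim that (\ref{nocross}) holds for all small $\delta$. Otherwise there are $\delta_k\to0$, $t_k\in I$ and $x_k\ne y_k$ in $P$ with
$$|\Psi_{\delta_k}(x_k,t_k)-\Psi_{\delta_k}(y_k,t_k)|=o(|x_k-y_k|).$$
Pass to a convergent subsequence. Since (\ref{stopped}) is injective, $x_k$ and $y_k$ have a common limit $x$. Averaging (\ref{der}) over the segment from $x_k$ to $y_k$ gives (\ref{degenerate}) in the limit, so $x\in\Sigma_0$. But on $O$ we have $\Psi_\delta=\Phi(\cdot,\varepsilon)$, which is bi-Lipschitz. This contradiction proves the claim, and (R2) and (\ref{end}) finish the proof.
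\QED

\begin{lemma}\label{engulf}
Let $n\ge5$, and assume (C1).
\begin{itemize}
\item[(a)] For every compact subanalytic $P$ with $\dim P\le n-3$, some pointed regular feedback steers $P\cup\bar B$ into $B$.
\item[(b)] Assume also (C2$'$). For every compact $K$ there is a compact $K^*$ such that, for every compact subanalytic $L\not\ni0$ with $\dim L\le2$, some regular feedback steers $K$ into $K^*\setminus L$.
\end{itemize}
If $K$ is forward invariant under all controls, then (b) needs (C2$'$) only for this $K$, and $T$ may depend on $Y$.
\end{lemma}

\pf (a) We use induction on $p=\dim(P\setminus\{0\})$. If $P\subset\{0\}$, apply Lemma \ref{collapse}. Otherwise let $P'$ consist of $0$ and all limit points of $\kappa_\eta(P)$ as $\eta\to0$. The set $S=\{(\kappa_\eta(x),\eta):x\in P,\ 0<\eta\le1\}$ has dimension $p+1$, and the limit points lie in $\bar S\setminus S$. So $P'$ is compact and subanalytic, with $\dim P'\le p$.

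Apply (C1) and Lemma \ref{drop} to $P'$ and $U=B$, obtaining $Z$. By induction a pointed feedback steers $Z\cup\bar B$ into $B$. It then steers $N\cup B$ into $B$ for some open $N\supset Z$. By concatenation a pointed feedback steers $P'$, and hence a neighborhood of $P'$, into $B$. For small $\eta$ this neighborhood contains $\kappa_\eta(P\cup\bar B)$.

(b) Put $K_0=K$. For $i=1,2,3$ let $T_i$ be the time given by (C2$'$) for $K_{i-1}$, and let $K_i$ be the set reachable from $K_{i-1}$ at time $T_i$. We show that if $L\not\ni0$ is compact and subanalytic with $\dim L<i$, then $K$ can be steered into $K_i\setminus L$. For $i=0$ there is nothing to prove.

For $i>0$, apply Lemma \ref{drop} to the reversed system, with $P=L$ and $U=\R^n\setminus K_{i-1}$. This is allowed because $2\le n-3$. We obtain $Z\not\ni0$ with $\dim Z<i-1$. By induction some feedback takes $K$ onto a compact set $A\subset K_{i-1}\setminus Z$. Put $N=\R^n\setminus A$, which contains $U\cup Z$. A feedback of the reversed system on $[0,T_i]$ steers $L$ into $N$. Run forward, it steers $A$ into $K_i\setminus L$.

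Thus $K^*=K_3$ works. If $K$ is invariant, take all $K_i=K$; the durations then play no role.
\QED

It remains to connect the two halves of Lemma \ref{engulf}. The next lemma replaces Stallings' stretch between dual skeleta of a triangulation.

\begin{lemma}\label{stretch}
Let $n\ge5$, and suppose that every state can be steered to the origin. For every compact $K^*$ there are compact subanalytic sets $L\not\ni0$ and $P$, with $\dim L\le2$ and $\dim P\le n-3$, such that every compact subset of $K^*\setminus L$ can be steered into every neighborhood of $P$ by a regular feedback.
\end{lemma}

\pf Choose closed balls $D_1\subset{\rm int}\,D_2$ and $D_2\subset{\rm int}\,D$, where $D_1$ contains the states reachable from $K^*\cup\{0\}$ at time $1$. By Lemma \ref{nonsing} there is a piecewise constant $u^*$ on $[0,2]$, with interior values, that is nonsingular on both $[0,1]$ and $[1,2]$ along each of its trajectories with $x(1)\in D$. Use the coordinate (\ref{frame}) with $\Theta_1={\rm id}$, and put $z_0=\Theta_0^{-1}(0)$. Call (\ref{frame}) on $[0,1]$ the \emph{first system}, and the time reversal of (\ref{frame}) on $[1,2]$ the \emph{second system}.

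Consider either system, with Gramian $W$. Fix $c\in\R^n$, an integer $j\ge0$, a number $\mu\in[\frac12,1)$ and a small $h>0$. For each point $a\in D$ of the lattice $z_0+h(\mathbb Z^n+c)$ put
$$\varphi_a(z)=-\frac\mu2\langle W(a)^{-1}(z-a),z-a\rangle .$$
Call $a$ \emph{active} at $z$ if it maximizes $\varphi_a(z)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in ${\rm int}\,D$ and equal to $1$ near $D_2$. For $z\in{\rm supp}\,\chi$, active points satisfy $|z-a|\le C_0h$. The constant $C_0$ depends only on $n$ and on bounds for the two Gramians.

Let $\Gamma_j$ be the union of the convex hulls of all subsets of $\mathbb Z^n$ with at most $j+1$ points and diameter at most $2C_0$. It is a closed periodic polyhedron of dimension at most $j$. Let $S$ be the set of $z\in D_2$ at which some $j+2$ affinely independent points $a_0,\dots,a_{j+1}$ are active. This set is compact and semialgebraic, and contains no lattice point. At such a point $z$,
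$$\nabla(\varphi_{a_i}-\varphi_{a_0})(z)=\mu W(z)^{-1}(a_i-a_0)+O(h^2).$$
The vectors $(a_i-a_0)/h$ range over a fixed finite set. So for small $h$ these gradients are independent, and $\dim S\le n-j-1$.

\emph{Claim.} Given $\sigma>0$, choose $\mu$ close to $1$ and then $h$ small. Then every compact $A\subset D_2\setminus S$ is steered into the $\sigma h$-neighborhood of $z_0+h(\Gamma_j+c)$ by a feedback that displaces all points by $O(h)$.

To prove this, put
$$\psi=\frac1\beta\log\sum_ae^{\beta\varphi_a},\qquad \theta_a=e^{\beta(\varphi_a-\psi)},\qquad m(z)=\sum_a\theta_a(z)\,a .$$
We have $\sum\theta_a=1$, $\nabla\psi=\sum\theta_a\nabla\varphi_a$ and $\nabla^2\psi\ge\sum\theta_a\nabla^2\varphi_a$. For fixed $h$ and $\beta\to\infty$, the total weight of the points with $|a-z|>2C_0h$ tends to zero uniformly on ${\rm supp}\,\chi$. So for large $\beta$ we have there
$$\psi=O(h^2),\qquad\nabla\psi=O(h),\qquad\nabla^2\psi\ge-\mu W^{-1}-O(h)I,$$
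with constants independent of $\beta$, $h$ and $\mu$. For small $h$, Lemma \ref{field} applies to $\varphi=\chi\psi$ with $\lambda=(1+\mu)/2$. By (\ref{pi}),
$$F_\varphi(z)=z+\mu(m(z)-z)+O(h^2)\qquad\mbox{on }D_2 .$$
Since $m(z)-z=O(h)$, we get $|F_\varphi-m|<\sigma h/2$ for $\mu$ close to $1$ and small $h$.

If $z_k\to z\in A$ and $\beta_k\to\infty$, then every limit of $m(z_k)$ is a convex combination of points active at $z$. These points span an affine space of dimension at most $j$. By Carath\'eodory's theorem the limit lies in $z_0+h(\Gamma_j+c)$. The claim follows for large $\beta$.

Now choose $c_*$ outside the set $\Gamma_{n-3}-\Gamma_2$, which has measure zero. The periodic closed sets $\Gamma_{n-3}$ and $\Gamma_2+c_*$ are disjoint, so their distance is some $3\sigma>0$. Apply the claim to the first system with $(j,c)=(n-3,0)$, and to the second with $(j,c)=(2,c_*)$, using the same $h$. We obtain $S_1\not\ni z_0$ with $\dim S_1\le2$, and $S_2$ with $\dim S_2\le n-3$.

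Let $A\subset D_1\setminus S_1$ be compact and let $U\supset S_2$ be open. The claim gives maps $F_1$ and $F_2$ with $F_1(A)\cap F_2(D_2\setminus U)=\emptyset$. The displacements are $O(h)$, so $F_2^{-1}F_1(A)$ lies in $D_2$, and hence in $U$. The map $F_2^{-1}F_1$ is generated by a regular feedback for (\ref{frame}) on $[0,2]$. Take $L=\Theta_0(S_1)$ and $P=\Theta_2(S_2)$.
\QED

We can now prove the main result.

\begin{theorem}\label{main}
Let (\ref{sys}) satisfy the standing assumptions, and let $n\ge5$. The following are equivalent.
\begin{itemize}
\item[(i)] The system is stabilizable over every compact set by a Borel feedback, which may depend on the set.
\item[(ii)] Conditions (C1) and (C2) hold.
\item[(iii)] Conditions (C1) and (C2$'$) hold.
\item[(iv)] The system is globally stabilizable by a $C^\infty$ feedback $u(t,x)$ with $u(t,0)=0$.
\end{itemize}
In that case, for every compact $K$ there is also a $C^\infty$ time-periodic feedback for which the origin is locally exponentially stable and attracts all solutions with $x(0)\in K$.
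\end{theorem}

\pf The implications (iv)$\Rightarrow$(i) and (ii)$\Rightarrow$(iii) are trivial, and (i)$\Rightarrow$(ii) is Theorem \ref{necessary}. Assume (iii), and let $K$ be a compact neighborhood of $0$.

Take $K^*$ from Lemma \ref{engulf}(b), and then $L$ and $P$ from Lemma \ref{stretch}. By Lemma \ref{engulf}(a), some neighborhood of $P$ can be steered into $B$. Steer $K$ onto a compact subset of $K^*\setminus L$, then into that neighborhood, and then into $B$.

This feedback may move the origin. By (R1) we may take it polynomial on a ball that contains, in its interior, all trajectories starting in $K$ during the time interval used. The curve $\gamma$ of Lemma \ref{tether} is then subanalytic, of dimension at most one. By Lemma \ref{engulf}(a), a pointed feedback steers $B\cup N$ into $B$ for some neighborhood $N$ of $\gamma$. By Lemma \ref{tether}, a pointed feedback steers $K$ into $B\cup N$. Concatenating and smoothing, we find that
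\begin{equation}\label{semiglobal}
\mbox{a pointed $C^\infty$ feedback steers $K$ into $B$.}
\end{equation}
All the smooth pieces below are taken to vanish near the ends of their time intervals.

For the periodic feedback, follow (\ref{semiglobal}) by a smoothed feedback from Lemma \ref{collapse} with small $\eta$. Then smoothly switch on a local linear stabilizer, cut off to take values in $\Omega$. Keep it on for a long time, and switch it off. The resulting map satisfies $|\Pi(x)|\le\theta|x|$ on $K$, with $\theta$ as small as we wish. In particular $\Pi(K)\subset K$, and periodic repetition proves the last assertion.

For (iv), put $s_1=0$ and use the zero feedback for $t\le0$. Given $s_k$, let $K_k$ be the set reachable from the ball $|x|\le k$ within time $s_k+k$. Apply a feedback (\ref{semiglobal}) for $K_k$ on an interval $[s_k,s_{k+1}-1]$; this defines $s_{k+1}$. Choose $\rho_k>0$ so that on this interval solutions with $|x(s_k)|\le\rho_k$ stay in $B$ and satisfy $|x(t)|\le1/k$.

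After all these choices, fill each gap $[s_{k+1}-1,s_{k+1}]$ by a smoothed pointed feedback from Lemma \ref{collapse}. Choose it to steer $\bar B$ into the ball $|x|<\rho_{k+1}$, with $|x(t)|\le C|x(s_{k+1}-1)|+1/k$ along the way. Every solution with $x(s_k)\in K_k$ then satisfies
$$|x(t)|\le(C+1)/j\qquad\mbox{for }t\in[s_j,s_{j+1}],\quad j>k .$$
For a given $t_0$ and a compact set of initial states, one large $k$ serves all the solutions. They therefore converge uniformly. Stability follows from this and from continuous dependence on finite intervals.
\QED

For dissipative systems the conditions can be tested one state at a time. Call (\ref{sys}) \emph{dissipative} if there are a smooth proper $V\ge0$ and a number $c$ such that $\langle\nabla V,f+bu\rangle<0$ whenever $V\ge c$ and $u\in\Omega$. We attach two spaces of controls to a state $x$.
\begin{itemize}
\item $\mathcal S_x$ is the direct limit of the spaces $\{u\in\U_T:X(T;x,u)=0\}$, $T=1,2,\dots$, under extension by zero.
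\item For $x\ne0$, $\mathcal R_x$ is the set of controls on $(-\infty,0]$ whose solution with $x(0)=x$ never vanishes and tends to infinity as $t\to-\infty$. It has the $L^1_{\rm loc}$ topology.
\end{itemize}
Null controllability says that every $\mathcal S_x$ is nonempty. Below, contractible and simply connected spaces are understood to be nonempty and path connected.

\begin{theorem}\label{pointwise}
Let (\ref{sys}) satisfy the standing assumptions and be dissipative, with $n\ge5$. It is globally stabilizable by a $C^\infty$ time-periodic feedback if and only if every $\mathcal S_x$ is weakly contractible and every $\mathcal R_x$, $x\ne0$, is simply connected.
\end{theorem}

\pf Suppose that such a feedback exists. Then (C1) holds. A compact subset of $\mathcal S_x$ consists of controls that reach $0$ by a common time $T$. Take a family (C1) on a ball containing their trajectories. The homotopy
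$$u\mapsto u|_{[0,s]}*u_{X(s;x,u)},\qquad0\le s\le T,$$
joins the constant map to the inclusion. Hence $\mathcal S_x$ is weakly contractible.

A closed-loop solution with $x(0)=y\ne0$ never vanishes. By periodicity and uniform attraction it is unbounded in the past, and by dissipativity it tends to infinity there. This gives a continuous choice $v_y\in\mathcal R_y$. For $v\in\mathcal R_x$, use $v$ on $[-s,0]$ and the shifted control $v_{x(-s)}$ before that. As $s$ runs through $[0,\infty]$, this contracts $\mathcal R_x$.

Conversely, let $\mathcal E$ be the direct limit of the spaces $\{(x,u)\in\R^n\times\U_T:X(T;x,u)=0\}$. Its projection to $\R^n$ has fibers $\mathcal S_x$. It is a Serre microfibration, meaning that homotopies of discs lift for a short time: keep the control and correct the end point by (\ref{local}). A Serre microfibration with weakly contractible fibers is a Serre fibration \cite[Lemma 2.2]{Weiss}. The projection therefore has a section through $(0,0)$ over every ball centered at $0$. A compact image lies in a finite stage of the limit, so (C1) holds.

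The set $\mathcal R=\{(y,v):y\ne0,\ v\in\mathcal R_y\}$ is open in the product of $\R^n$ and the complete convex set of all controls. So it is completely metrizable. Its fibers are closed in it, depend lower semicontinuously on $y$, and are equi-locally contractible. Michael's theorem \cite[Theorem 1.2]{Michael} says that such a family with simply connected fibers has a continuous selection over any compact $Y$ of dimension at most two. By compactness, all the selected trajectories are outside $K=\{V\le c\}$ at some common past time.

The set $K$ is a neighborhood of $0$ and is forward invariant under all controls. By the last sentence of Lemma \ref{engulf}, the proof of Theorem \ref{main} applies to $K$ and gives a periodic feedback. All solutions enter $K$ and stay there, uniformly on compact sets of initial states. The stabilization is therefore global.
\QED

Even on $\R^n$, the condition on the past cannot be omitted. The next example also shows that illumination in the sense of \cite{Nikitin}, which holds whenever all states can be steered to the origin, does not suffice.

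\begin{theorem}\label{example}
For every $n\ge5$ there is a dissipative system that satisfies the standing assumptions and (C1), but is not stabilizable over a certain ball by any Borel feedback $u(t,x)$.
\end{theorem}

\pf The sphere $S^{n-1}$ contains a compact contractible smooth domain $E$ whose complement is not simply connected. For $n=5$ see \cite{Lickorish}. For $n\ge6$ use Newman's construction \cite{Newman}: remove an open regular neighborhood of an acyclic $2$-complex with nontrivial fundamental group.

Write $E=\{h_0\ge1\}$, where $1$ is a regular value of the smooth function $h_0$. Put $h(x)=|x|^2h_0(x/|x|)$ and $h(0)=0$. Let $M$ be the closed unit ball. Divide its interior into the sets $N_-$, $S$, $N_+$ on which $h<1$, $h=1$, $h>1$. The sets $S\cong{\rm int}\,E$ and $N_+\cong S\times(0,1)$ are contractible, and $N_-\cup S$ is star-shaped. The equilibrium will be a point $o\in N_+$, which a translation moves to the origin.

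A partition of unity gives a smooth field $f_0$, equal to $-x$ for large $x$, with $f_0(o)=0$ and
\begin{equation}\label{walls}
\langle f_0,x\rangle<0\ \mbox{ for }|x|\ge1,\qquad\langle f_0,\nabla h\rangle>0\ \mbox{ on }M\cap\{h=1\}.
\end{equation}
Let $g\ge0$ be smooth and positive exactly on $N_-\cup N_+$. Consider first
$$\dot x=(1+a)f_0(x)+g(x)w,\qquad(a,w)\in[-1,1]\times[-1,1]^n .$$
With $a=-1$, any homotopy that moves points only inside a compact subset of $N_-\cup N_+$ can be followed, after smoothing it in time and slowing it down. We steer $M$ to $o$ in four stages.

First, the flow of $f_0$ takes $M$ into its interior. Let $O$ be the open set of interior points whose $f_0$-orbits enter $N_+$. It contains $S\cup N_+$. Second, remove from $N_-\cup S$ a collar of $S$ whose relative closure lies in $O$. What remains is a contractible manifold with contractible boundary, so it strongly deformation retracts to that boundary. This homotopy, extended by the identity, takes our compact set into $O$. Third, the flow of $f_0$ takes it into $N_+$. Fourth, contract $N_+$ to $o$, keeping $o$ fixed.

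The point $o$ stays at rest with $w=0$ throughout. Since $f_0(o)=0$, we may cut off $a$ for initial states very close to $o$. The control of $o$ then becomes zero, and all end points lie in a prescribed small ball $B'$ about $o$.

Now pass to the system $\dot x=(1+\varepsilon+a)\tilde f_0+\tilde gw$. Here $\varepsilon$ is small, and $\tilde f_0,\tilde g$ are analytic uniform approximations, with errors much smaller than $\varepsilon$ and with $\tilde f_0(o)=0$. The standing assumptions hold, and all admissible velocities satisfy the strict inequalities (\ref{walls}). In particular the system is dissipative. The zero control takes any compact set into $M$, and the family above still steers $M$ into $B'$. If $B'$ was chosen small, $\tilde g$ dominates the drift there, and we can move to $o$ along rays. Thus (C1) holds.

Suppose that the system is stabilizable over $M$. By Theorem \ref{necessary}, a regular feedback steers $M$ into $N_+$ in some time $T$. For $y\in M\cap\{h<1\}$, the closed-loop solution with $x(T)=y$ starts outside $M$. By (\ref{walls}) it meets $\partial M$ exactly once, transversally, and at a point where $h<1$. Sending $y$ to that point retracts the star-shaped set $M\cap\{h<1\}$ onto $S^{n-1}\setminus E$. This is impossible, since the latter set is not simply connected.
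\QED

Finally we consider dynamic feedbacks
$$u=\alpha(t,x,\zeta),\qquad\dot\zeta=\beta(t,x,\zeta),\qquad\zeta\in\R^k,$$
where $\alpha$ and $\beta$ are smooth and vanish at $(x,\zeta)=0$. Such a feedback is globally stabilizing if the closed loop in $(x,\zeta)$ has the properties of Definition \ref{def} for every compact set. It is known that an integrator can help in local stabilization \cite{CP}. We show that for our problem one integrator does everything that any number can do.

\begin{theorem}\label{integrator}
Let (\ref{sys}) satisfy the standing assumptions, and let $n\ge4$. A globally stabilizing time-dependent dynamic feedback exists if and only if (C1) holds. One can then take $k=1$ and $|\beta|\le1$.
\end{theorem}

\pf Given a dynamic feedback, start it at $\zeta(0)=0$, record its controls, and finish with (\ref{local}). This gives (C1).

Conversely, assume (C1) and adjoin the equation $\dot\zeta=w$, $|w|\le1$. The extended system has dimension at least five and satisfies the standing assumptions and (C1). By Theorem \ref{main} it suffices to verify (C2$'$) for it. We first show that (\ref{sys}) itself satisfies (C2) for subanalytic $Y$ of dimension at most one.

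Let $K\ni0$ be compact. Extend its family $u_x\in\U_{T_1}$ from (C1) continuously to $\R^n$, with support in the interior of a ball $K'\supset K$. Let $K_1$ be a ball containing all states reachable from $K'$ at time $T_1$. Extend in the same way a family (C1) for $K_1$, of duration $T_2$. Its end-point map equals $e^{T_2f}$ outside a compact set, so it is onto by degree theory. Hence for every $y\ne0$ there is $v\in\U_{T_2}$ whose trajectory ending at $y$ starts outside $K_1$. Call such a control \emph{remote at $y$}.

Let $\mathcal G_y$ be the set of controls of duration $T=T_1+T_2$ whose trajectory ending at $y$ starts outside $K$. If $v$ is remote at $y$, then $0*v\in\mathcal G_y$. We claim that any two such elements $0*v_0$ and $0*v_1$ are joined by a path in $\mathcal G_y$.

Put $v_s=(1-s)v_0+sv_1$, and let $c(s)$ be the initial point of the trajectory of $v_s$ that ends at $y$. On a short initial interval replace all $v_s$ by $u^*+\sum a_je_j$, using Lemma \ref{nonsing} and (\ref{subm}) for the reversed system. The controls $v_0,v_1$ stay remote during this change, and $c(s)$ now depends submersively on $a$. Choose $a$ so that $c$ misses the origin. Approximate $u_x$ by a family smooth in $x$ and supported in $K'$, so closely that its end-point map $\Phi$ sends $K$ off the curve $c$. After a further small change of $a$, the set
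$$\{(x,s)\in\R^n\times[0,1]:\Phi(x)=c(s)\}$$
is a compact one-dimensional manifold. It has exactly one boundary point over $s=0$ and one over $s=1$. Indeed, $c(0),c(1)\notin K_1$, so their preimages lie outside $K'$, where $u_x=0$ and $\Phi=e^{T_1f}$. An arc of the manifold joins these two points. Along it $x\notin K$, and the controls $u_x*v_s$ form the required path.

A compact subanalytic $Y\not\ni0$ of dimension at most one is a finite graph. Subdivide it so that on each closed edge a single control is remote at all points. At each vertex $y$ choose a remote control, and join it to the controls of the adjacent edges by paths in $\mathcal G_y$. These paths also lie in $\mathcal G_{y'}$ for $y'$ near $y$. Running through them on short end segments of the edges gives the required continuous family on $Y$.

Now consider the compact set $K\times[-r,r]$ for the extended system. By increasing $T_2$ we may assume $T>r+1$. Let $Y\subset\R^{n+1}\setminus\{0\}$ be compact and subanalytic, with $\dim Y\le2$. For a generic small $\zeta_0$, the slice $\{y:(y,\zeta_0)\in Y\}$ has dimension at most one and misses $0$. Take the family just constructed on this slice and extend it continuously to $\R^n$. There is $\delta>0$ such that it gives $x(0)\notin K$ for all $(y,\zeta)\in Y$ with $|\zeta-\zeta_0|\le\delta$. For the integrator use the constant control $w=-{\rm sat}((\zeta-\zeta_0)/\delta)$, where sat is the projection onto $[-1,1]$. If $|\zeta-\zeta_0|\ge\delta$, the integrator starts at a value of modulus at least $T-1>r$. This proves (C2$'$).
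\QED

For each system of Theorem \ref{example}, the least order of a globally stabilizing time-dependent controller is therefore exactly one.

\begin{thebibliography}{99}

\bibitem{AB} F. Ancona, A. Bressan, Patchy vector fields and asymptotic stabilization, ESAIM Control Optim. Calc. Var. 4 (1999), 445--471.

\bibitem{Artstein} Z. Artstein, Stabilization with relaxed controls, Nonlinear Anal. 7 (1983), 1163--1173.

\bibitem{CGP} Y. Chen, T. T. Georgiou, M. Pavon, Optimal transport over a linear dynamical system, IEEE Trans. Automat. Control 62 (2017), 2137--2152.

\bibitem{CLSS} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, A. I. Subbotin, Asymptotic controllability implies feedback stabilization, IEEE Trans. Automat. Control 42 (1997), 1394--1407.

\bibitem{CLS} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, Asymptotic stability and smooth Lyapunov functions, J. Differential Equations 149 (1998), 69--114.

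\bibitem{Coron92} J.-M. Coron, Global asymptotic stabilization for controllable systems without drift, Math. Control Signals Systems 5 (1992), 295--312.

\bibitem{Coron95} J.-M. Coron, On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law, SIAM J. Control Optim. 33 (1995), 804--833.

\bibitem{CP} J.-M. Coron, L. Praly, Adding an integrator for the stabilization problem, Systems Control Lett. 17 (1991), 89--104.

\bibitem{CR} J.-M. Coron, L. Rosier, A relation between continuous time-varying and discontinuous feedback stabilization, J. Math. Systems Estim. Control 4 (1994), 67--84.

\bibitem{DM} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497--540.

\bibitem{Filippov} A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.

\bibitem{Frisch} J. Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes, Invent. Math. 4 (1967), 118--138.

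\bibitem{KT} I. Karafyllis, J. Tsinias, A converse Lyapunov theorem for nonuniform in time global asymptotic stability and its application to feedback stabilization, SIAM J. Control Optim. 42 (2003), 936--965.

\bibitem{Lickorish} W. B. R. Lickorish, Knotted contractible 4-manifolds in $S^4$, Pacific J. Math. 208 (2003), 283--290.

\bibitem{Michael} E. Michael, Continuous selections II, Ann. of Math. 64 (1956), 562--580.

\bibitem{Newman} M. H. A. Newman, Boundaries of ULC sets in Euclidean $n$-space, Proc. Nat. Acad. Sci. USA 34 (1948), 193--196.

\bibitem{Nikitin} S. Nikitin, Pontryagin's principle of stabilization, arXiv preprint, December 2006.

\bibitem{Sontag} E. D. Sontag, Universal nonsingular controls, Systems Control Lett. 19 (1992), 221--224.

\bibitem{Stallings} J. Stallings, The piecewise-linear structure of Euclidean space, Proc. Cambridge Philos. Soc. 58 (1962), 481--488.

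\bibitem{Weiss} M. Weiss, What does the classifying space of a category classify?, Homology Homotopy Appl. 7 (2005), 185--195.

\end{thebibliography}

\end{document}
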